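\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Smooth Fictitious Play in Arbitrary Finite Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limits of smooth (logit) fictitious play in every finite potential game, with no genericity assumption. For a small smoothing parameter, the process converges with probability 1 to one of finitely many points, and each of these has positive probability. They are exponentially close to the equilibria that are quasi-strict, weakly stable, and uniform on their supports. This gives a necessary and sufficient condition for the selection of pure equilibria. We also show that if the smoothing parameter decays like $n^{-\alpha}$ with $0<\alpha<1$, then in almost all potential games of any size, play settles on an exact pure equilibrium after finitely many rounds. This fails for every $\alpha>1$.
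\end{abstract}

\section{Introduction}
Potential games \cite{MS} are a standard model of decentralized optimization. Their mixed Nash equilibria (NE) are typically saddle points of the potential. It is therefore not enough to know that a learning rule approaches the set of NE. One wants to know which equilibria it selects, and in particular whether they are pure.

We study this question for smooth fictitious play (smooth FP) \cite{FK,FL}, in which each player draws an action from the logit response to the empirical frequencies of the others. In potential games these frequencies approach the set of fixed points of the logit response, called Nash distributions \cite{HS}. Hofbauer and Hopkins \cite{HH} proved that mixed equilibria are unstable in generic two-player potential games. Swenson and Poor \cite{SP} treated any number of players with two actions each. They proved that in almost all such games, when the smoothing parameter $\lambda$ is small, the limit is almost surely a Nash distribution near a pure NE. Their theorem leaves open larger action sets, nongeneric games, and convergence to an exact equilibrium.

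Our first main result (Theorem~\ref{thm:fixed}) covers \emph{every} finite potential game. Call a product set $S$ of action profiles a \emph{plateau} if uniform play on $S$ is a quasi-strict NE at which the Hessian of the potential vanishes along the face spanned by $S$. We show that for small $\lambda$ there is one stable Nash distribution for each plateau, at distance at most $e^{-c/\lambda}$ from uniform play on it, and that all other Nash distributions are linearly unstable. Smooth FP converges almost surely to one of the stable points, and to each with positive probability. Thus the conclusion of \cite{SP} holds \emph{if and only if} all plateaus are singletons. This condition involves finitely many linear comparisons of payoffs. It holds in all regular games of any size, and outside an explicit finite union of hyperplanes.

Our second main result (Theorem~\ref{thm:vanishing}) gives exact convergence. Let the smoothing parameter in round $n$ be $\lambda n^{-\alpha}$, with any $\lambda>0$ and $0<\alpha<1$. Then, in almost all potential games, the players almost surely repeat one strict NE from some round on. No parameter has to be tuned to the game. These schedules are known to have no regret \cite{BF}, and convergence to the \emph{set} of NE under vanishing smoothing is known from \cite{LC}.

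The key to the first result is a pair of estimates along a branch of stable Nash distributions. Entropy increases with $\lambda$ along the branch, which is the familiar positivity of specific heat. Also, a weighted Hessian of the potential is $O(\lambda)$, because it has trace zero. Together these force the branch to end at a plateau. For the second result, we show that a certain energy of the trajectory is finite, while remaining near unstable points would cost infinite energy.

Weakly stable equilibria and the trace argument are due to Kleinberg, Piliouras and Tardos \cite{KPT}, who used them for the replicator dynamics. Regular potential games were shown to be generic in \cite{SMK}, and were applied to best-response dynamics in \cite{SMK2}. The gradient-like structure of logit dynamics is studied in \cite{HS,B14}. Our proof of convergence to a single point is the usual \L{}ojasiewicz argument for stochastic approximation \cite{Tadic,B16}. For a constant parameter, avoidance of unstable points and attainability of stable ones go back to \cite{Pem,B99}. We prove an escape estimate that also applies when the parameter vanishes.

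Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:sfp} gives general properties of smooth FP. Section~\ref{sec:plateaus} defines plateaus. Section~\ref{sec:ND} classifies the stable Nash distributions, and Section~\ref{sec:vanishing} treats vanishing smoothing. The main results are assembled in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open.

\section{Notation}\label{sec:notation}
There are $N\ge2$ players with finite action sets $A_i$ and utilities $u_i$. We assume throughout that the game has an exact potential $u$, so that a unilateral deviation by player $i$ changes $u_i$ and $u$ by the same amount. Logit responses depend only on these changes, so we take $u_i=u$.

We regard the $A_i$ as disjoint and index the coordinates of $\R^d$, $d=\sum_i|A_i|$, by actions. Let $\Delta\subset\R^d$ be the product of the players' simplices, and let
$T=\{y:\sum_{a\in A_i}y_a=0\text{ for all }i\}$
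be its tangent space. Let $U$ be the multilinear extension of $u$ to $\R^d$. For $a\in A_i$, the partial derivative $U_a(x)=U(a,x_{-i})$ is the expected payoff of $a$. The diagonal blocks of $\nabla^2U$ are zero. Put
\[
r_a(x)=\max_{b\in A_i}U_b(x)-U_a(x)\quad(a\in A_i),\qquad
G(x)=\sum_a x_ar_a(x),\qquad H(x)=-\sum_ax_a\log x_a .
\]
The NE are the zeros of $G$. An NE is \emph{quasi-strict} if it gives positive probability to every pure best response, and \emph{strict} if it is pure and quasi-strict. The logit response with parameter $\lambda>0$ is
\[
B^\lambda_a(x)=\frac{\exp(U_a(x)/\lambda)}{\sum_{b\in A_i}\exp(U_b(x)/\lambda)}\qquad(a\in A_i).
\]
Its fixed points are the \emph{Nash distributions}. With logarithms taken coordinatewise,
\begin{equation}\label{eq:logit}
B^\lambda_a(x)\le e^{-r_a(x)/\lambda},\qquad
\ip{\nabla U(x)}{y}=\lambda\ip{\log B^\lambda(x)}{y}\quad(y\in T).
\end{equation}
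The Euclidean norm is $|\cdot|$, and $t_+=\max(t,0)$. Positive constants $c,C$ may change from line to line.

A set or function is \emph{definable} if it is first-order definable in the ordered field of reals with exponentiation. We use the following facts \cite{Wilkie,vdD,BCR}.
\begin{itemize}
\item A definable subset of $\R$ is a finite union of points and intervals.
\item A definable family of nonempty sets has a definable selection.
\item A definable function on $(0,\epsilon)$ is $C^1$ and monotone on some interval $(0,\epsilon')$. If it is semialgebraic, then near $0$ it is either zero or asymptotic to a nonzero multiple of a rational power.
\end{itemize}

\section{Smooth FP}\label{sec:sfp}
\subsection{Smooth Fictitious Play}
Fix $\lambda>0$ and $\alpha\ge0$, and let $\lambda_n=\lambda n^{-\alpha}$. Let $e(n)\in\Delta$ be the vertex representing the profile played in round $n$. Let $x(n)=\frac1n\sum_{k\le n}e(k)$, and let $\cF_n$ be the history through round $n$. The first profile is arbitrary. In round $n+1$ the players draw their actions independently according to
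\[
p(n)=B^{\lambda_n}(x(n)).
\]
The case $\alpha=0$ is the process of \cite{SP}. With $\gamma_n=1/(n+1)$ and $\xi(n+1)=e(n+1)-p(n)$, we have
\[
x(n+1)=x(n)+\gamma_n\big(p(n)-x(n)+\xi(n+1)\big).
\]
The $\xi(n+1)$ are bounded martingale differences with conditional covariance $\Sigma(p(n))$, where $\Sigma(x)$ is block diagonal with blocks $\diag(x_i)-x_ix_i^\top$. The range of $\Sigma(x)$ is the tangent space of the smallest face of $\Delta$ containing $x$.

\subsection{Smoothed Best-Response Dynamics}
For $\alpha=0$ the mean dynamics are $\dot x=B^\lambda(x)-x$. Differentiation gives
\begin{equation}\label{eq:jac}
DB^\lambda(x)=\lambda^{-1}\Sigma(B^\lambda(x))\nabla^2U(x).
\end{equation}
The matrix $\Sigma(x)\nabla^2U(x)$ has the same eigenvalues as the symmetric matrix
\[
W(x)=\Sigma(x)^{1/2}\,\nabla^2U(x)\,\Sigma(x)^{1/2}.
\]
Let $\mu(x)$ be the largest of them. This function is continuous and semialgebraic on $\Delta$. By \eqref{eq:jac}, a Nash distribution $x$ is linearly stable if $\mu(x)<\lambda$ and linearly unstable if $\mu(x)>\lambda$.

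The block structure gives $\tr W=\tr(\Sigma\nabla^2U)=0$. Hence $\mu\ge0$, and the operator norm of $W$ is at most $d\mu$. For interior $x$ put $\|y\|_x^2=\sum_ay_a^2/x_a$. Every $y\in T$ has the form $\Sigma(x)w$, and then $\|y\|_x=|\Sigma(x)^{1/2}w|$. Therefore
\begin{equation}\label{eq:hess}
y^\top\nabla^2U(x)y\le\mu(x)\|y\|_x^2,\qquad
|y^\top\nabla^2U(x)\tilde y|\le d\,\mu(x)\|y\|_x\|\tilde y\|_x\qquad(y,\tilde y\in T).
\end{equation}

\begin{proposition}\label{prop:point}
If $\alpha=0$, then $x(n)$ converges almost surely to a Nash distribution.
\end{proposition}
\begin{proof}
Let $F(x)=B^\lambda(x)-x$ and $F_n=F(x(n))$. The series $\sum_kk^{1/3}\gamma_k\xi(k+1)$ converges almost surely. By summation by parts, $t_n:=\sum_{k\ge n}\gamma_k\xi(k+1)=o(n^{-1/3})$. The points $y_n=x(n)+t_n$ satisfy $y_{n+1}=y_n+\gamma_nF_n$. The coordinates of $B^\lambda$ are bounded away from zero. So, by the martingale law of large numbers, $x(n)$ and $y_n$ eventually lie in a compact convex subset of the relative interior of $\Delta$.

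On this set $V=U+\lambda H$ is analytic. By \eqref{eq:logit}, $\ip{\nabla V(x)}{y}=\lambda\ip{\log B^\lambda(x)-\log x}{y}$ for $y\in T$. Thus $\ip{\nabla V}{F}\ge\lambda|F|^2$, and the tangential gradient satisfies $|\nabla_TV|\le C|F|$. For large $n$, Taylor's formula gives
\[
V(y_{n+1})-V(y_n)\ge\gamma_n\big(\lambda|F_n|^2-C|t_n||F_n|-C\gamma_n|F_n|^2\big)
\ge\gamma_n\big(\tfrac\lambda2|F_n|^2-n^{-2/3}\big).
\]
Hence $V(y_n)$ has a limit $v$. Put $w_n=v-V(y_n)+n^{-1/2}$ and $s_n=|F_n|+n^{-1/4}$. For large $n$ we have $w_n-w_{n+1}\ge c\gamma_ns_n^2$, so $w_n$ decreases to $0$.

Apply the \L{}ojasiewicz gradient inequality \cite{Loj} on a finite cover of the limit set of $(y_n)$. It gives $\theta\in[\frac12,1)$ with $|V(y_n)-v|^\theta\le C|\nabla_TV(y_n)|$ for large $n$. Thus $w_n^\theta\le Cs_n$, and
\[
w_n^{1-\theta}-w_{n+1}^{1-\theta}\ge(1-\theta)w_n^{-\theta}(w_n-w_{n+1})\ge c\gamma_ns_n .
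\]
It follows that $\sum\gamma_n|F_n|<\infty$. So $y_n$ and $x(n)$ converge, and $F$ vanishes at the limit.
\end{proof}

\subsection{Escape from Unstable Points}
The next estimate applies a Lyapunov instability argument to the difference of two independent copies of the process. Taking the difference removes the need to track a moving rest point.

\begin{lemma}\label{lem:escape}
Let $0\le\alpha<1$, and let $x^*\in\Delta$ satisfy $\mu(x^*)>\lim_n\lambda_n$. There are $\kappa>\lim_n\lambda_n$ and $\delta,c,C,m_0>0$ such that, for $n>m\ge m_0$,
\[
\P\big(|x(k)-x^*|\le\delta\text{ and }|p(k)-x^*|\le\delta\text{ for }m\le k<n\ \big|\ \cF_m\big)\le\exp\Big(-c+\frac{Cn^2}{R_{m,n}}\Big),
\]
where $R_{m,n}=\prod_{k=m}^{n-1}(1+2\kappa h_k)$ and $h_k=1/(k\lambda_k)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a quadratic form.} Let $M=\Sigma(x^*)\nabla^2U(x^*)$. Choose $\kappa\in(\lim\lambda_n,\mu(x^*))$ that is not an eigenvalue of $M$. Write $\R^d=E_+\oplus E_-$, where $E_+$ and $E_-$ are the sums of the generalized eigenspaces for eigenvalues above and below $\kappa$. Write $y=y^++y^-$ accordingly. By Lyapunov's matrix theorem there are positive semidefinite matrices $Q_\pm$, with kernels $E_\mp$, such that
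$\pm y^\top Q_\pm(M-\kappa I)y\ge c|y^\pm|^2$.
Since $\kappa>0$, the nonzero space $E_+=ME_+$ lies in the range of $\Sigma(x^*)$. Hence $\tr(Q_+\Sigma(x^*))>0$.

Let $Q=Q_+-tQ_-$ with $t>0$ small, and write $Q(y)=y^\top Qy$. For all $M'$ near $M$ and all $p$ near $x^*$,
\begin{equation}\label{eq:cone}
y^\top QM'y\ge\kappa Q(y)+c|y|^2\quad(y\in\R^d),\qquad \tr(Q\Sigma(p))\ge c .
\end{equation}

\emph{Step 2: two copies.} Fix the history through round $m$ and run two independent continuations, marking the second with tildes. Let $\Omega_n$ be the event that both satisfy the inequalities in the statement for $m\le k<n$. Then $\P(\Omega_n)$ is the square of the probability to be bounded. Let $\E_k$ denote expectation given both histories through round $k$. These histories determine $\Omega_{k+1}$.

Put $Y_k=k(x(k)-\tilde x(k))$. Then $Y_m=0$ and $Y_{k+1}-Y_k=e(k+1)-\tilde e(k+1)$. Interpolating linearly between the two payoff vectors, and separately between the two states, gives
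\[
p(k)-\tilde p(k)=h_kM_kY_k,\qquad
M_k=\int_0^1\Sigma(p^{(s)})\,ds\int_0^1\nabla^2U\big(sx(k)+(1-s)\tilde x(k)\big)\,ds .
\]
Here $p^{(s)}$ is the blockwise normalization of the numbers $p_a(k)^s\tilde p_a(k)^{1-s}$. These numbers lie between $p_a(k)$ and $\tilde p_a(k)$. So on $\Omega_{k+1}$ we have $p^{(s)}=x^*+O(\delta)$ and $M_k=M+O(\delta)$.

Take $\delta$ small and $m_0$ large. Since $h_k\to0$, \eqref{eq:cone} gives, on $\Omega_{k+1}$,
\begin{align*}
\E_kQ(Y_{k+1})&=Q(Y_k+h_kM_kY_k)+\tr\big(Q\Sigma(p(k))\big)+\tr\big(Q\Sigma(\tilde p(k))\big)\\
&\ge(1+2\kappa h_k)Q(Y_k)+2c_1(h_k|Y_k|^2+1)
\end{align*}
for some $c_1>0$. Also $|Q(Y_{k+1})-Q(Y_k)|\le C(|Y_k|+1)$. For $\theta>0$, Hoeffding's lemma therefore bounds $\log\E_ke^{-\theta Q(Y_{k+1})}$ by $-\theta\E_kQ(Y_{k+1})+C\theta^2(|Y_k|^2+1)$. Consequently there is $\theta^*>0$ such that, on $\Omega_{k+1}$,
\begin{equation}\label{eq:mgf}
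\E_ke^{-\theta Q(Y_{k+1})}\le\exp\big(-\theta(1+2\kappa h_k)Q(Y_k)-c_1\theta\big)\qquad(0<\theta\le\theta^*h_k).
\end{equation}

\emph{Step 3: iteration.} Put $\theta_k=\theta^*h_m/R_{m,k}$. For large $k$ we have $h_k/h_{k+1}\le1+1/k\le1+2\kappa h_k$. By induction, $\theta_{k+1}\le\theta_k\le\theta^*h_k$. Moreover $\theta_k-\theta_{k+1}=2\kappa h_k\theta_{k+1}\le2\kappa h_m\theta_{k+1}$. Using \eqref{eq:mgf} with $\theta=\theta_{k+1}$ for each $k$, we obtain
\[
\E\big[\ones_{\Omega_n}e^{-\theta_nQ(Y_n)}\big]\le\exp\Big(-c_1\sum_{k=m}^{n-1}\theta_{k+1}\Big)
\le\exp\Big(-\frac{c_1\theta^*}{2\kappa}\big(1-R_{m,n}^{-1}\big)\Big).
\]
Finally $|Y_n|\le Cn$, so $\theta_nQ(Y_n)\le Cn^2/R_{m,n}$. This bounds $\P(\Omega_n)$, and taking square roots proves the lemma.
\end{proof}

\begin{proposition}\label{prop:avoid}
If $\alpha=0$, then the limit $x(\infty)$ satisfies $\mu(x(\infty))\le\lambda$ almost surely.
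\end{proposition}
\begin{proof}
Let $\mu(x^*)>\lambda$, and take $\delta,\kappa$ from Lemma~\ref{lem:escape}. Let $E_m$ be the event that $x(k)$ and $p(k)$ are within $\delta$ of $x^*$ for all $k\ge m$. Since $\kappa>\lambda$, we have $n^2/R_{k,n}\to0$ as $n\to\infty$. Hence $\P(E_m\mid\cF_k)\le\P(E_k\mid\cF_k)\le e^{-c}$ for all large $k$. L\'evy's zero--one law gives $\P(E_m)=0$. Countably many of the open balls of radius $\delta(x^*)$ about $x^*$ cover $\{\mu>\lambda\}$, and both $x(n)$ and $p(n)$ tend to $x(\infty)$. The claim follows.
\end{proof}

\section{Weakly Stable Equilibria and Plateaus}\label{sec:plateaus}
The \emph{restricted Hessian} at $x$ is the form $\nabla^2U(x)$ on the tangent space of the smallest face containing $x$. It vanishes exactly when $W(x)=0$, that is, when $\mu(x)=0$.

\begin{definition}[Weak stability \cite{KPT}]
An NE $x$ is \emph{weakly stable} if $\mu(x)=0$. Equivalently, $U(a,b,x_{-ij})=U(x)$ whenever $i\ne j$ and $a,b$ belong to the supports of $x_i,x_j$.
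\end{definition}

\begin{definition}[Plateau]
Let $S=S_1\times\dots\times S_N$ with $\emptyset\ne S_i\subseteq A_i$. Let $x^S$ be the profile in which each player $i$ mixes uniformly on $S_i$. We call $S$ a \emph{plateau} if $x^S$ is a quasi-strict, weakly stable NE.
\end{definition}

For a given $S$ this is a finite system of linear equations and strict linear inequalities in $u$. The singleton plateaus are precisely the strict NE. The potential is flat to second order at $x^S$ along the face spanned by $S$, but it need not be constant on that face.

A potential game is \emph{regular} if every NE is quasi-strict and has a nonsingular restricted Hessian; the second requirement is vacuous at a pure NE. For any fixed numbers of players and actions, the potentials of irregular games form a closed null set \cite[Theorem 1 and Lemma 22]{SMK}. We say that a property holds in \emph{almost all} potential games if it holds outside such a set. A game has \emph{no ties} if every unilateral change of action changes $u$.

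\begin{proposition}\label{prop:classes}
Every weakly stable NE is strict, and hence every plateau is a singleton, in each of the following cases:
\begin{itemize}
\item[(i)] the game is regular;
\item[(ii)] the game has no ties and $u(a)=\sum_{i<j}u_{ij}(a_i,a_j)$. This includes all two-player potential games with no ties.
\end{itemize}
Every plateau is also a singleton if
\begin{itemize}
\item[(iii)] $\sum_{s\in S_{-i}}u(a,s)\ne\sum_{s\in S_{-i}}u(b,s)$ for every $i$, all distinct $a,b\in A_i$, and every nonempty product set $S_{-i}$ of opponents' profiles.
\end{itemize}
\end{proposition}
\begin{proof}
In case (i), a restricted Hessian can be both zero and nonsingular only at a vertex, and a quasi-strict vertex is strict. In case (ii), $U$ has degree at most two on $\Delta$. At a weakly stable NE its first and second derivatives vanish along the smallest face containing the NE, so $U$ is constant on that face. With no ties, the face is a vertex and the NE is strict. In case (iii), no player is indifferent between two actions at any $x^S$.
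\end{proof}

\section{Nash Distributions in Arbitrary Potential Games}\label{sec:ND}
In this section constants do not depend on $\lambda$.

\subsection{Nash Distributions Near Plateaus}
For a plateau $S$, let $M_S=\Sigma(x^S)\nabla^2U(x^S)$ and define
\[
\|y\|_S=|y|+4\lambda^{-1}|M_Sy|,\qquad D_S=\{x\in\Delta:\|x-x^S\|_S\le\lambda^4\}.
\]
For small $\lambda$, the set $D_S$ contains every $x\in\Delta$ with $|x-x^S|\le\lambda^6$.

\begin{lemma}\label{lem:exist}
For small $\lambda$, the map $B^\lambda$ is a $\frac12$-contraction of $D_S$ into itself in the norm $\|\cdot\|_S$. Its fixed point $x^{S,\lambda}$ satisfies $|x^{S,\lambda}-x^S|\le e^{-c/\lambda}$ and $\mu(x^{S,\lambda})\le\lambda/2$.
\end{lemma}
\begin{proof}
At $x^S$ the actions in $S_i$ have equal payoffs and all other actions are strictly worse. Since $x^S$ is uniform, $\|B^\lambda(x^S)-x^S\|_S\le e^{-c/\lambda}$ for small $\lambda$. The map $B^\lambda$ is $C/\lambda$-Lipschitz, so $B^\lambda=x^S+O(\lambda^3)$ on $D_S$. By \eqref{eq:jac}, $DB^\lambda=\lambda^{-1}M_S+O(\lambda^2)$ there. From $W(x^S)=0$ we get $M_S^2=0$. Hence, for $x\in D_S$,
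\[
\|DB^\lambda(x)y\|_S\le\lambda^{-1}|M_Sy|+C\lambda|y|\le\tfrac12\|y\|_S .
\]
The contraction principle gives the fixed point and the distance bound. The same inequality bounds the spectral radius of $DB^\lambda(x^{S,\lambda})$ by $\frac12$.
\end{proof}

When $S$ is a singleton, $x^{S,\lambda}$ is a \emph{pure-strategy Nash distribution} in the sense of \cite{SP}: it tends to a pure NE as $\lambda\to0$.

\subsection{Instability of the Other Nash Distributions}
\begin{proposition}\label{prop:classify}
For all sufficiently small $\lambda$, every Nash distribution $x$ with $\mu(x)\le\lambda$ equals $x^{S,\lambda}$ for some plateau $S$.
\end{proposition}
\begin{proof}
Suppose not. By Lemma~\ref{lem:exist}, the definable system
\begin{equation}\label{eq:bad}
x=B^\lambda(x),\qquad\mu(x)\le\lambda,\qquad|x-x^S|>\lambda^6\ \text{ for every plateau }S
\end{equation}
has solutions for arbitrarily small $\lambda$. It then has solutions for all $\lambda$ in an interval $(0,\epsilon)$. Select a definable solution $x(\lambda)$. After shrinking $\epsilon$, its coordinates are $C^1$ and monotone. Let $x^*$ be its limit as $\lambda\to0$, so that $\mu(x^*)=0$. Let $S_i$ be the support of $x_i^*$, and let $S=\prod_iS_i$. We show that $S$ is a plateau and that $x(\lambda)$ violates the last condition in \eqref{eq:bad}.

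\emph{Step 1: entropy is monotone.} For $y\in T$ we have $\ip{\nabla U(x)-\lambda\log x}{y}=0$. Differentiate in $\lambda$ and then set $y=x'$. By \eqref{eq:hess},
\[
\frac{d}{d\lambda}H(x(\lambda))=-\ip{\log x}{x'}=\lambda\|x'\|_x^2-x'^\top\nabla^2U(x)x'\ge0 .
\]
Thus $H(x(\lambda))\ge H(x^*)$.

\emph{Step 2: $x^*$ is uniform on its support.} For $a,b\in A_i$ put
\[
g_{ba}(\lambda)=U_b(x(\lambda))-U_a(x(\lambda))=\lambda\log\frac{x_b(\lambda)}{x_a(\lambda)} .
\]
The second inequality in \eqref{eq:hess} and the monotonicity of the coordinates give, respectively,
\begin{equation}\label{eq:gprime}
|g_{ba}'(\lambda)|\le C\lambda\Big(\frac1{x_a}+\frac1{x_b}\Big)^{1/2}\|x'\|_x,\qquad
\int_0^\lambda\|x'(t)\|_{x(t)}\,dt\le\rho(\lambda):=2\sum_a\Big|\sqrt{x_a(\lambda)}-\sqrt{x_a^*}\Big| .
\end{equation}
If $a,b\in S_i$, then $g_{ba}(0+)=0$, so $|g_{ba}(\lambda)|\le C\lambda\rho(\lambda)=o(\lambda)$. Therefore $x_a^*=x_b^*$. Thus $x^*=x^S$, and all actions in $S_i$ have the same payoff at $x^S$.

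If $S_i=A_i$ for all $i$, then $S$ is a plateau and $x^S$ is the unique maximizer of $H$. Step 1 gives $x(\lambda)=x^S$, contrary to \eqref{eq:bad}. So some action lies outside the support.

\emph{Step 3: the mass outside the support controls $\rho$.} Let $z(\lambda)$ be the largest coordinate of $x(\lambda)$ outside the support of $x^S$, and let $\ell(\lambda)=\log(1/z(\lambda))$. For small $\lambda$ the maximum is attained at one fixed action. So $z$ is nondecreasing in $\lambda$, and $\ell\to\infty$ as $\lambda\to0$.

The function $-t\log t$ has second derivative at most $-1$ on $(0,1]$. Expand it about $1/|S_i|$ in each coordinate belonging to $S_i$. The linear terms add up to $O(z)$, because they have a common coefficient within each $S_i$. The remaining coordinates contribute at most $Cz\ell$ to $H$. By Step 1,
\[
0\le H(x(\lambda))-H(x^S)\le Cz\ell-\tfrac12\sum_i\sum_{a\in S_i}(x_a-x_a^S)^2 .
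\]
It follows that
\begin{equation}\label{eq:rho}
|x(\lambda)-x^S|+\rho(\lambda)\le C\sqrt{z\ell}.
\end{equation}

\emph{Step 4: $x^S$ is quasi-strict.} Let $a\in A_i\setminus S_i$ be the action with $x_a=z$. Choose $b\in S_i$ and put $g=g_{ba}$. Then $g(\lambda)=\lambda(\ell(\lambda)+O(1))$, so $g(0+)\ge0$.

Suppose that $g(0+)=0$. By \eqref{eq:rho}, for small $\lambda$,
\[
\lambda\le g(\lambda)\le C|x(\lambda)-x^S|\le Cz^{1/3}.
\]
Thus $z(\lambda)\ge c\lambda^3$. There must then be arbitrarily small $\lambda$ with $z(\lambda/2)\ge z(\lambda)/16$, since otherwise $z$ would be $O(\lambda^4)$ along a dyadic sequence. For such $\lambda$ we have $\ell(\lambda/2)=\ell(\lambda)+O(1)$, and $z\ge z(\lambda)/16$ on $[\lambda/2,\lambda]$. Now \eqref{eq:gprime} and \eqref{eq:rho} give
\[
\tfrac12\lambda\ell(\lambda)-C\lambda\le g(\lambda)-g(\lambda/2)\le C\lambda\,z(\lambda)^{-1/2}\rho(\lambda)\le C\lambda\sqrt{\ell(\lambda)} .
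\]
This is impossible, because $\ell\to\infty$.

Hence $g(0+)>0$, and $z\le e^{-c/\lambda}$. For any player $j$, any $a'\in A_j\setminus S_j$ and any $b'\in S_j$, we get $g_{b'a'}(\lambda)\ge\lambda\log(x_{b'}/z)\ge c-o(1)$. So every action outside the support is strictly worse at $x^S$, and $S$ is a plateau. By \eqref{eq:rho}, $|x(\lambda)-x^S|$ is exponentially small in $1/\lambda$. This contradicts \eqref{eq:bad}.
\end{proof}

\section{Vanishing Smoothing}\label{sec:vanishing}
Throughout this section $0<\alpha<1$, and $\lambda>0$ is arbitrary.

\subsection{Finite Energy}
We need an inequality of \L{}ojasiewicz type. The coefficient $1$ in front of the sum below is what allows every $\alpha<1$.

\begin{lemma}\label{lem:gap}
Let $v$ be the value of $U$ at some NE. There are $\epsilon,\eta>0$ such that, whenever $0<s\le\eta$, $|U(x)-v|\le\eta$ and $G(x)\le s$,
\[
v-U(x)\le\sum_ax_a(r_a(x)-s)_++s^{1+\epsilon}.
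\]
\end{lemma}
\begin{proof}
Every NE is a critical point of $U$ on the relative interior of a face. By Sard's theorem, the values of $U$ at NE form a null set. This set is semialgebraic, hence finite. Choose $\eta$ so that $v$ is its only element in $[v-\eta,v+\eta]$.

Let $\varphi(s)$ be the maximum of $v-U(x)-\sum_ax_a(r_a(x)-s)_+$ over $x\in\Delta$ with $|U(x)-v|\le\eta$ and $G(x)\le s$. The function $\varphi$ is nonnegative and semialgebraic. It therefore suffices to prove $\varphi(s)=o(s)$.

Select a definable maximizer $x(s)$. For small $s$, the functions $x_a(s)$ and $r_a(s):=r_a(x(s))$ are $C^1$ and monotone. The limit $x^*=x(0+)$ is an NE with $U(x^*)=v$. Since $x'\in T$,
\[
v-U(x(s))=\sum_aI_a,\qquad I_a=\int_0^sr_a(t)x_a'(t)\,dt .
\]
Note that $x_a(t)r_a(t)\le t$. If $x_a^*>0$, then $r_a(t)\le Ct$, so $|I_a|\le Cs|x_a(s)-x_a^*|=o(s)$. If $x_a^*=0$, then $x_a$ is nondecreasing. The function $r_a$ either has a positive limit at $0$ or is nondecreasing. In both cases
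\[
I_a\le(1+o(1))x_a(s)r_a(s)\le x_a(s)(r_a(s)-s)_++s\,x_a(s)+o(s).
\]
Here $x_a(s)\to0$, so summing over $a$ gives $\varphi(s)=o(s)$.
\end{proof}

\begin{proposition}\label{prop:energy}
Almost surely, $G(x(n))\to0$ and $\sum_n\gamma_n|p(n)-x(n)|^2<\infty$.
\end{proposition}
\begin{proof}
Write $x=x(n)$, $p=p(n)$, $r_a=r_a(x(n))$ and $U_n=U(x(n))$. Constants may depend on the sample path.

\emph{Step 1: the potential.} By Taylor's formula and \eqref{eq:logit},
\begin{equation}\label{eq:dU}
\frac{U_{n+1}-U_n}{\lambda_n}=\gamma_n\ip{\log p}{p-x}+\zeta_n,\qquad
\zeta_n=\gamma_n\ip{\log p}{\xi(n+1)}+O(n^{\alpha-2}).
\end{equation}
The conditional variance of $\ip{\log p}{\xi(n+1)}$ is at most $\sum_ap_a\log^2p_a\le d$. So $\sum\zeta_n$ converges almost surely. Summation by parts then gives $\sum_{k\ge n}\lambda_k\zeta_k=o(\lambda_n)$. By \eqref{eq:logit},
\[
\lambda_n\ip{\log p}{p-x}=G(x)-\sum_ap_ar_a\ge G(x)-C\lambda_n .
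\]
Also $\sum_{k\ge n}\gamma_k\lambda_k=O(\lambda_n)$. Since $U$ is bounded, it follows that $U_n$ has a limit $v$, that $\sum\gamma_nG(x(n))<\infty$, and that
\begin{equation}\label{eq:upper}
U_n-v\le C\lambda_n .
\end{equation}
The sequence $G(x(n))$ changes by $O(\gamma_n)$ per round, so the summability forces $G(x(n))\to0$. In particular, $v$ is the value of $U$ at an NE.

\emph{Step 2: adding entropy.} Let $\sigma=n^{-1/2}$, and define $q=q(n)$ by $q_a=x_a+\sigma$. On the segment from $q(n)$ to $q(n+1)$, the gradient of $H$ is $O(\log n)$ and its Hessian is $O(n^{1/2})$. Thus
\[
H(q(n+1))-H(q(n))=-\gamma_n\ip{\log q}{p-x}+\zeta_n',\qquad
\zeta_n'=-\gamma_n\ip{\log q}{\xi(n+1)}+O(n^{-3/2}\log n).
\]
The series $\sum\zeta_n'$ also converges almost surely. Put
\[
\Phi_n=\frac{U_n-v}{\lambda_{n-1}}+H(q(n)),\qquad J_n=\sum_a(p_a-x_a)\log\frac{p_a}{q_a}.
\]
By \eqref{eq:upper}, $\Phi_n$ is bounded above. With $\alpha_n=(1-\lambda_n/\lambda_{n-1})/\gamma_n\to\alpha$, equation \eqref{eq:dU} gives
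\begin{equation}\label{eq:dPhi}
\Phi_{n+1}-\Phi_n=\gamma_n\Big(J_n-\alpha_n\frac{v-U_n}{\lambda_n}\Big)+\zeta_n+\zeta_n' .
\end{equation}

\emph{Step 3: lower bounds on $J_n$.} Let $K_n=\sum_ax_a(r_a/\lambda_n-\log n)_+$. We claim that
\begin{equation}\label{eq:J}
J_n\ge\max\{|p-x|^2,K_n\}-2d\sigma .
\end{equation}
Let $j_a$ be the summand of $J_n$ for action $a$. There are three cases.
\begin{itemize}
\item If $p_a\le x_a$, then $j_a\ge(x_a-p_a)\log(x_a/p_a)\ge(x_a-p_a)^2$.
\item If $p_a\ge q_a$, then $j_a\ge(p_a-x_a)(p_a-q_a)\ge(p_a-x_a)^2-\sigma$.
\item If $x_a<p_a<q_a$, then $j_a\ge-(p_a-x_a)(q_a-p_a)/p_a\ge-\sigma\ge(p_a-x_a)^2-2\sigma$.
\end{itemize}
This proves the first bound in \eqref{eq:J}, and shows that $j_a\ge-2\sigma$ always. If $r_a/\lambda_n\ge\log n$, then $p_a\le e^{-r_a/\lambda_n}\le\sigma^2$. Using $\log t\le\sqrt t$, we get
\[
j_a=x_a\log\frac{q_a}{p_a}-p_a\log\frac{q_a}{p_a}\ge x_a\Big(\frac{r_a}{\lambda_n}-\log n\Big)-\sqrt{p_aq_a}.
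\]
Since $\sqrt{p_aq_a}\le2\sigma$, this proves the second bound.

\emph{Step 4: conclusion.} Put $s_n=\lambda_n(K_n+N\log n)$. Then $s_n\ge G(x)$, $s_n\ge\lambda_n\log n$, and $s_n\le G(x)+N\lambda_n\log n\to0$. For large $n$, Lemma~\ref{lem:gap} gives
\[
v-U_n\le\lambda_nK_n+s_n^{1+\epsilon}.
\]
If $K_n\ge\log n$, the last term is at most $(N+1)s_n^\epsilon\lambda_nK_n$. Otherwise it is at most $((N+1)\lambda_n\log n)^{1+\epsilon}\le\lambda_n^{1+\epsilon/2}$. Fix $\beta\in(\alpha,1)$. In both cases $\alpha_n(v-U_n)/\lambda_n\le\beta K_n+\lambda_n^{\epsilon/2}$ for large $n$. By \eqref{eq:dPhi} and \eqref{eq:J},
\[
\Phi_{n+1}-\Phi_n\ge(1-\beta)\gamma_n|p-x|^2-\gamma_n\big(2dn^{-1/2}+\lambda_n^{\epsilon/2}\big)+\zeta_n+\zeta_n' .
\]
All terms on the right except the first form convergent series. As $\Phi_n$ is bounded above, the first does too.
\end{proof}

\subsection{Weakly Stable Limit Points}
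\begin{proposition}\label{prop:ws}
Almost surely, the limit set of $(x(n))$ is a connected set of NE that contains a weakly stable NE.
\end{proposition}
\begin{proof}
The limit set is compact, and it is connected because the steps tend to zero. It consists of NE by Proposition~\ref{prop:energy}. Since $\mu$ is continuous, it suffices to show, for each $\eta>0$, that almost surely the limit set is not contained in $Z=\{x\in\Delta:\mu(x)\ge\eta\}$. We may assume $Z\ne\emptyset$.

Apply Lemma~\ref{lem:escape} at each $x^*\in Z$. Cover $Z$ by finitely many of the open balls of radius $\delta(x^*)/4$ about $x^*$, and let $O$ be their union. Let $\delta$ and $\kappa$ be the smallest of the corresponding constants. Define
\[
m_1=2,\qquad m_{k+1}=m_k+\big\lceil3\kappa^{-1}m_k\lambda_{m_k}\log m_k\big\rceil ,
\]
and call $[m_k,m_{k+1})$ the $k$th window. We have $m_{k+1}/m_k\to1$. So for large $k$, $\log(1+2\kappa h_n)\ge\kappa h_{m_k}$ throughout the window, and $R_{m_k,m_{k+1}}\ge m_k^3$. Moreover,
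\begin{equation}\label{eq:diverge}
\sum_k\lambda_{m_k}\ge c\sum_k\frac{m_{k+1}-m_k}{m_k\log m_k}\ge c\sum_{n\ge2}\frac1{n\log n}=\infty .
\end{equation}

Let $E_k$ be the event that $|p(n)-x(n)|\ge\delta/2$ for some $n$ in the $k$th window. Suppose that $k$ is large and that $x(m_k)$ lies in the ball of the cover centered at $x^*$. Since $m_{k+1}/m_k\to1$, the point $x(n)$ stays within $\delta(x^*)/2$ of $x^*$ during the window. If $E_k$ fails, then $p(n)$ stays within $\delta(x^*)$ of $x^*$. Lemma~\ref{lem:escape} therefore gives $\P(E_k\mid\cF_{m_k})\ge c$ on $\{x(m_k)\in O\}$.

A series of uniformly bounded, nonnegative, adapted variables diverges almost surely on the event that the series of their conditional means diverges. By \eqref{eq:diverge}, it follows that $\sum_k\lambda_{m_k}\ones_{E_k}=\infty$ almost surely on the event that the limit set lies in $Z$.

Within the $k$th window, $\nabla U(x(n))/\lambda_n$ changes by at most $C/(m_k\lambda_{m_k})$ per round, and hence so does $p(n)-x(n)$. On $E_k$, the window thus contains at least $c\,m_k\lambda_{m_k}$ rounds with $|p(n)-x(n)|\ge\delta/4$. These rounds contribute at least $c\lambda_{m_k}$ to $\sum_n\gamma_n|p(n)-x(n)|^2$. By Proposition~\ref{prop:energy}, $\sum_k\lambda_{m_k}\ones_{E_k}<\infty$ almost surely. So the limit set lies in $Z$ with probability zero.
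\end{proof}

\section{Main Results}\label{sec:main}
\begin{theorem}[Constant smoothing]\label{thm:fixed}
For every finite potential game there are $c,\lambda_0>0$ such that the following hold for smooth FP with any constant parameter $\lambda\in(0,\lambda_0)$ and any initial profile.
\begin{itemize}
\item[(i)] With probability 1, $x(n)$ and $p(n)$ converge to $x^{S,\lambda}$ for some plateau $S$. This point satisfies $|x^{S,\lambda}-x^S|\le e^{-c/\lambda}$.
\item[(ii)] Every plateau occurs with positive probability.
\end{itemize}
Consequently, the limit is almost surely a pure-strategy Nash distribution if and only if every plateau is a singleton. This condition holds in each case of Proposition~\ref{prop:classes}, and hence in almost all potential games with any numbers of players and actions.
\end{theorem}
\begin{proof}
Part (i) follows from Propositions~\ref{prop:point}, \ref{prop:avoid} and \ref{prop:classify} and Lemma~\ref{lem:exist}.

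For (ii), fix $\lambda$ and a plateau $S$, and write $\bar x=x^{S,\lambda}$. Choose $\eta>0$ so that $D_S$ contains all $x\in\Delta$ with $\|x-\bar x\|_S\le4\eta$. Every finite continuation of play has positive probability. So for large $m$ the event $\|x(m)-\bar x\|_S\le\eta$ has positive probability. Put $t_n=\sum_{k=m}^{n-1}\gamma_k\xi(k+1)$. For large $m$, Doob's inequality gives $\P(\sup_n\|t_n\|_S\le\eta\mid\cF_m)\ge\frac12$.

Suppose both events occur. The points $y_n=x(n)-t_n$ satisfy
\[
y_{n+1}=(1-\gamma_n)y_n+\gamma_n\big(B^\lambda(x(n))-t_n\big).
\]
If $\|y_n-\bar x\|_S\le3\eta$, then $x(n)\in D_S$ and $\|B^\lambda(x(n))-\bar x\|_S\le2\eta$. Hence $\|y_{n+1}-\bar x\|_S\le3\eta$. By induction, $x(n)\in D_S$ for all $n\ge m$. Its limit is then $\bar x$, the only Nash distribution in $D_S$.
\end{proof}

\begin{remark}
Take three players with actions $\pm1$ and $u(a)=(a_1-t)(a_2-t)(a_3-t)$, where $0\le t<1$. These games have no ties. The profile in which every action has mean $t$ is a weakly stable mixed NE, so none of the games is regular. For $t>0$, case (iii) of Proposition~\ref{prop:classes} applies, and smooth FP with small $\lambda$ selects pure equilibria. For $t=0$ the whole profile set is a plateau. Smooth FP then converges with positive probability to the uniform profile, although this is a saddle point of $U$.
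\end{remark}

\begin{theorem}[Vanishing smoothing]\label{thm:vanishing}
Consider a finite potential game in which every weakly stable NE is strict. Let $\lambda_n=\lambda n^{-\alpha}$ with $\lambda>0$ and $0<\alpha<1$. With probability 1, there is a strict NE that is played in all but finitely many rounds. In particular, this holds in every regular potential game, hence in almost all potential games of any size, and in every two-player potential game with no ties.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:ws}, the limit set is a connected set of NE containing a strict NE $x^*$. A strict NE is isolated among NE, so $x(n)\to x^*$. By \eqref{eq:logit}, the conditional probability that round $n+1$ departs from $x^*$ is eventually at most $C\exp(-cn^\alpha)$. This is summable. Apply the conditional Borel--Cantelli lemma to each of the finitely many strict NE. The last assertion follows from Proposition~\ref{prop:classes}.
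\end{proof}

\begin{remark}
Theorem~\ref{thm:vanishing} is false for every $\alpha>1$. We adapt the miscoordination cycle of \cite{FK}; compare also \cite[Example 1.7]{BF}. Two players have actions $0,1,2$ and common payoff matrix
\[
\begin{pmatrix}-3&-1&-2\\-1&0&2\\-2&2&0\end{pmatrix},
\]
which has no ties. Start from $(0,0)$. If the opponent has played $0$ once and has played $1$ and $2$ respectively $k_1$ and $k_2$ times, the cumulative payoffs of the three actions are $-3-k_1-2k_2$, $2k_2-1$ and $2k_1-2$. Best responses thus alternate between $(1,1)$ and $(2,2)$, with an advantage of at least $1/n$ in expected payoff after round $n$. The probability of leaving this path in round $n+1$ is less than $1$ and at most $4\exp(-n^{\alpha-1}/\lambda)$, which is summable. So with positive probability the path is followed forever, and the frequencies converge to the mixed NE in which both players use $(0,\frac12,\frac12)$.
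\end{remark}

\section{Conclusions}\label{sec:concl}
For a small constant parameter, the possible limits of smooth FP in a finite potential game correspond exactly to its plateaus. For a parameter decaying like $n^{-\alpha}$ with $0<\alpha<1$, play reaches an exact pure equilibrium in almost all potential games. Three questions remain open here. Our proof gives no explicit value for $\lambda_0$. We have not settled the endpoint $\alpha=1$. Finally, the hypothesis of Theorem~\ref{thm:vanishing} is only shown to be sufficient, and it would be of interest to classify the limits under vanishing smoothing in every game.

\begin{thebibliography}{99}
\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, 1996.
\bibitem{FK} D. Fudenberg and D. M. Kreps, ``Learning mixed equilibria,'' \emph{Games Econ. Behav.}, vol. 5, 1993.
\bibitem{FL} D. Fudenberg and D. K. Levine, ``Consistency and cautious fictitious play,'' \emph{J. Econ. Dyn. Control}, vol. 19, 1995.
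\bibitem{HS} J. Hofbauer and W. H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol. 70, 2002.
\bibitem{HH} J. Hofbauer and E. Hopkins, ``Learning in perturbed asymmetric games,'' \emph{Games Econ. Behav.}, vol. 52, 2005.
\bibitem{SP} B. Swenson and H. V. Poor, ``Smooth fictitious play in $N\times2$ potential games,'' arXiv:1912.00251, 2019.
\bibitem{BF} M. Bena\"im and M. Faure, ``Consistency of vanishingly smooth fictitious play,'' \emph{Math. Oper. Res.}, vol. 38, 2013; arXiv:1105.1690.
\bibitem{LC} D. S. Leslie and E. J. Collins, ``Generalised weakened fictitious play,'' \emph{Games Econ. Behav.}, vol. 56, 2006.
\bibitem{KPT} R. Kleinberg, G. Piliouras, and \'E. Tardos, ``Multiplicative updates outperform generic no-regret learning in congestion games,'' in \emph{Proc. ACM STOC}, 2009.
\bibitem{SMK} B. Swenson, R. Murray, and S. Kar, ``Regular potential games,'' \emph{Games Econ. Behav.}, vol. 124, 2020; arXiv:1707.06466.
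\bibitem{SMK2} B. Swenson, R. Murray, and S. Kar, ``On best-response dynamics in potential games,'' \emph{SIAM J. Control Optim.}, vol. 56, 2018.
\bibitem{B14} M. Bena\"im, ``On gradient like properties of population games, learning models and self reinforced processes,'' arXiv:1409.4091, 2014.
\bibitem{Tadic} V. B. Tadi\'c, ``Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{B16} M. Bena\"im, ``On strict convergence of stochastic gradients,'' arXiv:1610.03278, 2016.
\bibitem{Pem} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{B99} M. Bena\"im, ``Dynamics of stochastic approximation algorithms,'' in \emph{S\'eminaire de Probabilit\'es XXXIII}. Springer, 1999.
\bibitem{Wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, 1996.
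\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Loj} S. \L{}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. CNRS, 1963.
\end{thebibliography}

\end{document}
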